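# The Privacy Cost of Equal-Frequency Binning: Tight Black-Box Bounds and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivalence tester of Omer and Sheffet [15] sorts its sample, cuts it into bins of almost equal size, and moves each cut by a random bit so that one record should affect only a few bins. We show that this step fails: there are neighboring inputs that their tester distinguishes with probability $1-o(1)$. We then determine the best possible black-box version of the step. Suppose $n$ real records are cut into consecutive bins of sizes between $w$ and $w+\sigma$, where $1\le\sigma\le w\le n$ and the last bin may be short. The bins are passed to an arbitrary mechanism that is purely $\epsilon_0$-differentially private with respect to one bin. For $\epsilon_0\le1$ and $0\le\delta\le\epsilon_0/8$, the best $(\epsilon,\delta)$ guarantee for one record that a binning scheme can ensure has
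$$\epsilon=\Theta\left(\epsilon_0+\epsilon_0\,\frac{\ln^{3/2}(2+R)+\ln^2(2+\epsilon_0R)}{\sigma}\right),\qquad R=\min\Big\{\frac nw,\frac w\sigma,\frac{\ln(1/\delta)}{\epsilon_0}\Big\}.$$
The lower bound covers schemes that inspect the data. Its main step converts a private binning scheme into a deterministic online algorithm for list labeling. The matching scheme is explicit and uses only ranks.

## 1 Introduction

Sorting a sample and cutting it into groups of equal size is a basic way to discretize a continuous distribution. Under differential privacy (DP) [11] it has a well-known defect. If the largest record is replaced by a new smallest one, every rank shifts and every bin changes.

Omer and Sheffet [15] meet this defect when privatizing the $\mathcal A_k$ equivalence tester of Diakonikolas, Kane and Nikishkin [10]. Their main new idea is to add an independent Bernoulli bit to the rank of each cut. The bin sizes stay within $\pm1$ of their target, and they argue that neighboring runs can be coupled so that only $O(\log(1/\delta))$ bins differ, except with probability $\delta$. Such a primitive would be useful well beyond testing, since any private computation on bins would become a private computation on records. We ask how good this primitive can be.

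Call $\sigma$ the *slack* if bin sizes must lie in $[w,w+\sigma]$. Let $\epsilon^*$ be the infimum of the $\epsilon$ for which one binning scheme turns *every* purely $\epsilon_0$-DP mechanism on bins into an $(\epsilon,\delta)$-DP mechanism on records. Section 2 gives the formal definitions.

**Baseline.** Fixed cuts and group privacy give $\epsilon^*=O(\epsilon_0n/w)$. The usual remedy is to add independent geometric noise to each bin size, as in [7, 9]. With truncated noise this gives $\epsilon^*=O(\epsilon_0)$, but it uses slack of order $\ln(1/\delta)/\epsilon_0$.

**Our Results.** We determine $\epsilon^*$ up to an absolute constant. Throughout, let
$$R=\min\Big\{\frac nw,\frac w\sigma,\frac{\ln(1/\delta)}{\epsilon_0}\Big\},\qquad \kappa(x)=1+\frac{\ln^{3/2}(2+x)+\ln^2(2+\epsilon_0x)}{\sigma}.$$

**Theorem 1.** *For all integers $1\le\sigma\le w\le n$, all $0<\epsilon_0\le1$ and all $0\le\delta\le\epsilon_0/8$, we have $\epsilon^*=\Theta(\epsilon_0\kappa(R))$.*

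Consider constant slack and $\delta>0$, with $w$ and $n/w$ large. The factor $\log(1/\delta)$ sought in [15] then becomes
$$\Theta\big(\ln^{3/2}(2/\epsilon_0)+(\ln\ln(1/\delta))^2\big),$$
and no scheme does better. In the same regime, this expression is also the slack that is necessary and sufficient for $\epsilon^*=O(\epsilon_0)$. That is an almost exponential improvement on the baseline.

The Bernoulli scheme does not attain these bounds. In fact, the privacy theorem of [15] (Theorem 3 there) is false as stated.

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$ and run Algorithm 1 of [15] with $\alpha=k^{-1/2}$ and $k\to\infty$. For all values of its public sample sizes outside an event of probability $o(1)$, there are two neighboring inputs on which it returns ALT with probabilities $o(1)$ and $1-o(1)$, respectively.*

Changing the noise cannot rescue the coupling argument, although a larger slack can.

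**Theorem 3.** *(a) Let $K\ge1$ be an integer with $16K^2\sigma\le\min\{n/w,w/\sigma\}$. Every binning scheme has neighboring inputs on which, under every coupling, more than $K$ bins differ with probability at least $1/(16K^2\sigma^2)$.*

*(b) For $\sigma=w\ge2$, there is a scheme whose outputs on any neighboring inputs can be coupled so that $O(1)$ bins differ with probability one.*

**Our Techniques.** The two exponents in Theorem 1 come from two ranges of scales. A mechanism cannot substantially reweight the positions of $1/\epsilon_0$ cuts. At small scales, therefore, fluctuations of bin sizes add up as in a martingale. Each of $J$ scales may use slack $\sigma/\sqrt J$, for a total cost of $J^{3/2}/\sigma$. At larger scales, the mechanism can concentrate on outcomes in which all fluctuations have the same sign. Each scale may then use only $\sigma/J$, for a total cost of $J^2/\sigma$.

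Our scheme follows this accounting. Because of Theorem 3(a), we analyze it by differentiating output probabilities while a record is inserted continuously. For the $J^2$ lower bound, we consider a game in which an adversary inserts records and a player repairs the bins. The exponential of the value of this game defines a private mechanism. If that mechanism remains private after binning, the player has a cheap deterministic strategy, which yields a list-labeling algorithm.

**Applications.** Theorem 1 gives a version of Subsample-and-Aggregate [14] whose subsamples are consecutive in a sensitive attribute.

**Fact 4.** *Take parameters as in Theorem 1. Bin the data by Algorithm 1 below, apply any function to each bin, and pass the multiset of results to an algorithm that is $\epsilon_0$-DP under adding or removing one element. The whole procedure is $(O(\epsilon_0\kappa(R)),\delta)$-DP.*

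Our lower bound concerns guarantees that hold for all mechanisms on bins, and a particular statistic may be cheaper. We neither prove nor refute that some other tester attains the sample complexity stated in [15].

### 1.1 Related Work

Random bin loads appear in differentially oblivious algorithms [7]. The Reorder-Slice-Compute paradigm of Cohen et al. [9] uses noise of magnitude about $1/\epsilon_0$ in each slice size. It allows the order to change between slices, which we do not. Shifted positions also arise for edit-neighboring streams [2], where Chan et al. [8] handle them by random binning. With slack proportional to the bin size, stable partitions have been studied in history-independent data structures [4] and in content-defined chunking [5]. The absence of a failure event in Theorem 3(b) is reminiscent of finitely dependent colorings [12], though our proof is different.

**Comparison to Existing Lower Bounds.** We know of no earlier tight trade-off between slack and privacy. Both exponents are familiar from list labeling in linear space. Its deterministic cost is $\Theta(\log^2n)$ [13, 6], and its history-independent cost is $\Theta(\log^{3/2}n)$ [3]. We use the lower bound of [6] as a black box. Lemma 15 is an analogue for cuts of the lower bound of [3], and we prove it directly. Our recursive splitting borrows the "Zeno walk" of [3] at small scales and the density budget of [13] at large scales. Those works bound the number of moved items, whereas privacy must also hold on rare outputs. The noise distribution, the privacy analysis, and the reduction from privacy to deterministic online algorithms are our contributions. The use of Ramsey's theorem follows [10, 1].

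## 2 Preliminaries

**Binning.** A dataset is a set of $n$ distinct reals, called records. Two datasets are *neighbors* if one is obtained from the other by replacing a record. Our upper bounds hold over any totally ordered universe, so records may carry labels or tie-breaking identifiers.

A *bin* is a nonempty finite set of records. A partition of a dataset into consecutive bins is *valid* if every bin has at most $w+\sigma$ records and every bin but the last has at least $w$. A *binning scheme* $\mathcal B$ is any randomized map from datasets to valid partitions of them. For finite collections of bins, $d(P,P')=|P\triangle P'|$ counts the bins that differ.

**Differential Privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and events $O$. A nonnegative function $F$ on finite collections of bins is *log-Lipschitz* if $F(P)\le e^{\epsilon_0d(P,P')}F(P')$ for all $P,P'$. A mechanism $\mathcal M$ is *bin-private* if $P\mapsto\Pr[\mathcal M(P)\in O]$ is log-Lipschitz for every $O$.

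A scheme has *loss* $\epsilon$ if $\mathcal M\circ\mathcal B$ is $(\epsilon,\delta)$-DP for every bin-private $\mathcal M$. Thus $\epsilon^*$ is the infimum of the losses of all schemes.

**List Labeling.** Items from an ordered universe arrive one at a time. An algorithm maintains integer labels that increase strictly with the order of the items. It pays one unit whenever it assigns or changes a label.

**Proposition 5** ([6, Theorem 1]). *There are constants $c_0>0$ and $q_0$ with the following property. For $q\ge q_0$, every deterministic online algorithm with labels in $\{1,\dots,8q\}$ pays at least $c_0q\ln^2q$ on some sequence of $q$ items from $\{1,\dots,q2^{q-1}\}$.*

**Noise.** For $\eta>0$, let $p_\eta$ be the density on $[-1,1]$ proportional to $(1-x^2)^{2+\eta}$. It is symmetric, and it is continuously differentiable on $\mathbb R$.

**Misc.** For a positive function $g$, write $\operatorname{osc}(g)=\ln(\sup g/\inf g)$. Let $\bar w=w+\sigma/2$. Implicit constants are absolute, except in Appendix B.

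## 3 Optimal Private Binning

The scheme is Algorithm 1, in which $C_1$ is a sufficiently large constant. It cuts the data into *blocks* of $\Theta(R)$ bins each, and Algorithm 2 then splits each block. We assume that $\ln(1/\delta)/\epsilon_0$ exceeds a sufficiently large constant, chosen after $C_1$. Otherwise we first decrease $\delta$, which changes $\kappa(R)$ by at most a constant factor.

---
**Algorithm 1** Bin$(S)$

1. Sort $S$ and append an infinite increasing sequence of dummy records.
2. Cut consecutive blocks until the real records are exhausted. For each block, independently draw a length $L$ and a bin count $M$.
   - **Case I** ($R<w/\sigma$). Set $M=\lceil C_1R\rceil$ and $L=\lfloor M\bar w+M\sigma\xi/8\rfloor$, where $\xi\sim p_{4\epsilon_0R}$.
   - **Case II** ($R=w/\sigma$). Let $W=\lceil100Rw\rceil$. Independently draw $U$ uniformly from $\{2W+1,\dots,3W\}$ and $\xi,\xi'\sim p_{C_1\epsilon_0R}$. Set $L=U+\lfloor W\xi\rfloor$ and $M=\lfloor L/\bar w+\xi'\rfloor$.
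3. Replace each block $A$ by Split$(A,M)$.
4. Delete the dummies and return the nonempty bins.

---
**Algorithm 2** Split$(A,M)$, for $\big||A|/M-\bar w\big|\le\sigma/4$

1. Set $x_0=0$, $x_M=|A|$, $J_0=\lceil\log_2(2+M)\rceil$ and $J_1=\lceil\log_2(2+2\epsilon_0M)\rceil$.
2. Starting at the root $(0,M]$, process each node $v=(l,l']$ with $M_v:=l'-l\ge2$:
   - Set $\rho_v=\frac1\sigma\big(\frac{x_{l'}-x_l}{M_v}-w\big)$ and $u_v=\rho_v(1-\rho_v)$.
   - If $M_v>1/\epsilon_0$, call $v$ *high* and set $\gamma_v=1/J_1$. Otherwise call it *low* and set $\gamma_v=1/\sqrt{J_0}$.
   - Set $j=\lfloor(l+l')/2\rfloor$, $b_v=x_l+\frac{j-l}{M_v}(x_{l'}-x_l)$ and $h_v=\gamma_vu_vM_v\sigma/6$.
   - Set $x_j=b_v+h_v\xi_v$ with a fresh $\xi_v\sim p_{4\epsilon_0M_v}$. Recurse on $(l,j]$ and $(j,l']$.
3. For $1\le i\le M$, bin $i$ holds the records whose ranks in $A$ lie in $(x_{i-1},x_i]$.

---

The precondition of Split holds with room to spare. In Case I, it holds for every length within $M\sigma/8+3$ of $M\bar w$, provided $C_1\ge24$. In Case II, it holds whenever $W\le L\le4W$ and $|M-L/\bar w|\le3$, since then $M\ge63R$. These ranges include all the perturbed blocks used below.

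### 3.1 Privacy Proof

This subsection establishes the upper bound in Theorem 1.

**Theorem 6.** *Algorithm 1 is a binning scheme with loss $O(\epsilon_0\kappa(R))$.*

We need two lemmas, whose proofs appear in Appendix A. The first explains the choice of noise.

**Lemma 7.** *Let $p^{b,h}$ be the density of $b+h\xi$, where $\xi\sim p_\eta$ and $h>0$. If $g>0$ is measurable and $\operatorname{osc}(g)\le\eta$ on $[b-h,b+h]$, then*
$$\Big|\int g\,\partial_bp^{b,h}\Big|+\Big|\int g\,\partial_hp^{b,h}\Big|\le O(\eta/h)\int g\,p^{b,h}.$$
*Consequently, moving $b$ by $t$ changes $\ln\mathbb E\,g(b+h\xi)$ by $O(\eta|t|/h)$, provided the oscillation bound holds along the way.*

A *renewal process* started at $x$ is the set $\{x,x+L_1,x+L_1+L_2,\dots\}$, where the gaps $L_i$ are i.i.d.

**Lemma 8.** *Let $W\ge2$. Let the gaps be distributed as $U+V$, where $U$ is uniform on $W$ consecutive integers, $V$ is an independent integer variable, and $W\le U+V\le4W$ always. On any fixed bounded interval, renewal processes started at two integers in $[0,4W]$ can be coupled to differ in $O(1)$ points with probability one. The constant is absolute.*

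Next we control the densities $\rho_v$, defined at the leaves by the same formula.

**Claim 9.** *Split returns bins with sizes in $[w,w+\sigma]$. Every high node has $1/u_v\le16$. If $v$ is low and $v_0$ is its highest low ancestor (possibly $v$ itself), then $\mathbb E[1/u_v]\le16\sqrt e$ conditionally on all cuts not strictly inside $v_0$.*

*Proof.* A child of $v$ has at least $M_v/3$ bins, so its density differs from $\rho_v$ by at most $\gamma_vu_v/2$. In passing to that child, each of $\rho_v$ and $1-\rho_v$ is therefore multiplied by a factor $1+\zeta$, where $\zeta$ has conditional mean zero and $|\zeta|\le\gamma_v/2$. All densities stay in $(0,1)$, which gives the bin sizes.

A path has at most $J_1$ high nodes and at most $J_0$ internal nodes, and the root density lies in $[1/4,3/4]$. Since $(1-1/(2J_1))^{J_1}\ge1/2$, the density lies in $[1/8,7/8]$ at every high node and at $v_0$. At a low node, $\mathbb E[1/(1+\zeta)]\le1+2\mathbb E\zeta^2\le1+1/(2J_0)$. Both bounds now follow from $1/u_v=1/\rho_v+1/(1-\rho_v)$. ∎

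**Lemma 10.** *Let $F>0$ be log-Lipschitz and let $M=O(w/\sigma)$. Suppose that $A$ and $A'=A\cup\{z\}$ both satisfy the precondition of Split. Then*
$$\big|\ln\mathbb EF(\mathrm{Split}(A,M))-\ln\mathbb EF(\mathrm{Split}(A',M))\big|=O(\epsilon_0\kappa(M)).$$

*Proof.* Let $j_z$ be the rank of $z$ in $A'$, and let $a=\min\{M,\lceil j_z/w\rceil\}$. For a real vector $y$ with $y_0=0$ and $y_M=|A|$, let $f(y)$ be the value of $F$ on the nonempty bins of $A$ with rank intervals $(y_{i-1},y_i]$. Changing one coordinate changes $\ln f$ by at most $4\epsilon_0$.

For $t\in[0,1]$, generate $x$ as in Split but with $x_M=|A|+t$. Put
$$y_i=x_i-t\mathbf 1[i\ge a],\qquad\Phi(t)=\mathbb Ef(y).$$
Then $\Phi(0)=\mathbb EF(\mathrm{Split}(A,M))$.

At $t=1$, compare the cut $x_i$ in $A'$ with the cut $y_i$ in $A$. For $i\ge a$ we have $x_i\ge j_z$, so they divide the records of $A$ in the same way. For $i\le a-1-M\sigma/w$ we have $x_i\le iw+M\sigma<j_z$, and the same holds. This leaves $O(1)$ cuts and the bin containing $z$. Hence $\ln\Phi(1)$ is within $O(\epsilon_0)$ of $\ln\mathbb EF(\mathrm{Split}(A',M))$.

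It remains to bound $\Phi'/\Phi$. The density of $y$ is a product with one factor $p^{b,h}(y_j)$ for each internal node $v$, where $b=b_v-t\mathbf 1[j\ge a]$ and $h=h_v$. The widths $h_v$ are bounded away from zero on the support. The product is thus continuously differentiable with compact support, and we may differentiate under the integral.

For fixed $y$, the factor of $v=(l,l']$ depends on $t$ only if $l<a\le l'$. In that case $|\partial_tb|,|\partial_th|\le1$. So $\Phi'(t)$ is a sum of one term for each internal node on the path to bin $a$.

In the term for $v$, fix all cuts not strictly inside $v$, and integrate out the interior cuts other than $y_j$. The resulting conditional mean of $f$ is a function of $y_j$ with oscillation at most $4\epsilon_0M_v$. By Lemma 7, the absolute value of the term is at most
$$O(\epsilon_0M_v)\,\mathbb E[f/h_v]=O\Big(\frac{\epsilon_0}{\sigma\gamma_v}\Big)\mathbb E[f/u_v].$$
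For high $v$, Claim 9 gives $\mathbb E[f/u_v]\le16\Phi$. For low $v$, condition as in that claim. Then $f$ varies by a factor of at most $e^{4\epsilon_0M_{v_0}}\le e^4$, so again $\mathbb E[f/u_v]=O(\Phi)$. Summing along the path,
$$|\Phi'(t)|\le O(\epsilon_0/\sigma)\,(J_1^2+J_0^{3/2})\,\Phi(t).$$
Integrating over $t$ proves the lemma. ∎

*Proof of Theorem 6.* Validity follows from Claim 9. Fix a bin-private mechanism and an event, and let $F(P)$ be the probability of that event. Either $F\equiv0$ or $F>0$ everywhere, so assume the latter.

In Case I with $R=\ln(1/\delta)/\epsilon_0$, replace $F$ by $F+\delta^3$. This function is log-Lipschitz and has oscillation at most $4\ln(1/\delta)=4\epsilon_0R$. If $R=n/w$, the same oscillation bound already holds on valid partitions, since each has at most $2R$ bins.

We show that inserting one record changes $\ln\mathbb EF(\mathrm{Bin}(S))$ by $O(\epsilon_0\kappa(R))$. Here $|S|=n-1$, and the parameters of the algorithm are held fixed.

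*Changing a block.* For a list of blocks, let $H$ be the expected value of $F$ after drawing their bin counts, splitting them, and deleting the dummies. It has two properties.

- (H1) Adding or removing a block changes $\ln H$ by $O(\epsilon_0R)$. In Case II this constant does not depend on $C_1$.
- (H2) Adding a record to one block changes $\ln H$ by $O(\epsilon_0\kappa(R))$.

Property (H1) holds because a block has $O(R)$ bins. For fixed $M$, (H2) is Lemma 10, since adjoining fixed bins and deleting dummies do not increase $d$. In Case II the center of $L/\bar w+\xi'$ also moves, by $1/\bar w$. The conditional mean of $F$ given $M$ has oscillation at most $C_1\epsilon_0R$ for large $C_1$. By Lemma 7, this move costs $O(\epsilon_0R/w)=O(\epsilon_0)$.

*Synchronizing the blocks.* Let $S'=S\cup\{z\}$. In both runs, condition on the same block lengths up to and including the block that contains $z$ in $S'$. Let $G(\ell)$ and $G'(\ell)$ be the expected values of $F$ on $S$ and $S'$, given that the next block has length $\ell$.

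Give that next block length $\ell-1$ in $S$ and length $\ell$ in $S'$, and use equal lengths afterwards. In passing from $S$ to $S'$, one block gains $z$ and hands its last record to the next block. All other blocks agree. Three applications of (H2) give
$$|\ln G'(\ell)-\ln G(\ell-1)|=O(\epsilon_0\kappa(R)).$$

It remains to compare $\mathbb EG(L-1)$ with $\mathbb EG(L)$. In Case I we have $\operatorname{osc}(G)\le4\epsilon_0R$. By Lemma 7, the logarithms differ by $O(\epsilon_0R/(M\sigma))=O(\epsilon_0)$.

In Case II, take any $\ell,\ell'\in[W,4W]$. Lemma 8 couples the subsequent block boundaries so that only $O(1)$ blocks containing real records differ. By (H1), $\operatorname{osc}(G)\le C_1\epsilon_0R$ for large $C_1$. There is no circularity, because the constant in Lemma 8 does not depend on the law of $\xi$. Conditioning on $U$ and applying Lemma 7, the logarithms differ by $O(\epsilon_0R/W)=O(\epsilon_0)$.

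*Conclusion.* A replacement is a deletion followed by an insertion. So neighbors change $\ln\mathbb EF$ by at most $\epsilon=O(\epsilon_0\kappa(R))$. If $F$ was not modified, this is the pure privacy inequality. Otherwise there is an additive error of at most $e^\epsilon\delta^3$. In that case $R$ exceeds a large constant and $\kappa(R)=O(\ln^2R)$. Hence $\epsilon\le\epsilon_0R=\ln(1/\delta)$, and the error is at most $\delta$. ∎

### 3.2 Optimality Proof

We now establish the lower bound in Theorem 1.

**Theorem 11.** *For parameters as in Theorem 1, every binning scheme with loss $\epsilon$ has $\epsilon=\Omega(\epsilon_0\kappa(R))$.*

Fix such a scheme $\mathcal B$, and write $\mathbb E_S$ for expectation over $\mathcal B(S)$.

#### 3.2.1 Rudimentary Claims

**Claim 12.** *We have $\epsilon\ge\epsilon_0/2$. Moreover, let $\phi$ be 1-Lipschitz for $d$ with values in $[0,B]$, and let $S,S'$ be neighbors. Then:*

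*(a) If $B\le1/\epsilon_0$, then $\mathbb E_S\phi-\mathbb E_{S'}\phi\le4\epsilon/\epsilon_0$.*

*(b) $\mathbb E_Se^{\epsilon_0\phi}\le\exp(\epsilon+2\delta e^{\epsilon_0B})\,\mathbb E_{S'}e^{\epsilon_0\phi}$.*

*Proof.* If $F\le1/2$ is log-Lipschitz, then accepting with probability $F$ is bin-private. Indeed, at distance one the rejection probabilities have ratio at most $2-e^{-\epsilon_0}\le e^{\epsilon_0}$.

Let $F=1/2$ if a fixed record occurs in some bin, and $F=e^{-\epsilon_0}/2$ otherwise. Privacy gives $\epsilon\ge\epsilon_0+\ln(1-2\delta)\ge\epsilon_0/2$. For (a), take $F=(1+\epsilon_0\phi)/4$ and use $\mathbb E_SF-\mathbb E_{S'}F\le(1-e^{-\epsilon})/2+\delta\le\epsilon$. For (b), take $F=e^{\epsilon_0(\phi-B)}/2$ and use $e^{\epsilon_0\phi}\ge1$. ∎

We examine only the first $r$ bins, where
$$1\le r\le\tfrac14\min\{n/w,\ w/\sigma\}.\tag{1}$$
Let $d_r=\min\{d,r\}$. For a valid partition, let $c_i$ be the rank of the last record of bin $i$, with $c_0=0$. By (1), $iw\le c_i\le iw+w/4$ for $i\le r$.

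For $1\le a\le r$ and $1\le t\le w/4$, an *$(a,t)$-move* inserts $t$ records immediately below the record of rank $aw$ and deletes the $t$ largest records. It consists of $t$ replacements. Given valid partitions $P,P'$ before and after the move, call cut $i\in\{1,\dots,r\}$ *aligned* if $c'_i=c_i+t\mathbf 1[i\ge a]$.

**Claim 13.** *At most $d_r(P,P')$ cuts are misaligned.*

*Proof.* Suppose bin $i$ of $P$ also belongs to $P'$. Its last record has new rank $c_i+t\mathbf 1[i\ge a]\in[iw,iw+w/2]$. The only cut of $P'$ that can lie in this interval is $c'_i$. ∎

**Claim 14.** *For every $\tau>0$ there are datasets $S',S_1,\dots,S_r$ such that an $(a,1)$-move takes $S_a$ to $S'$ for each $a$, and the laws of $(c_1,\dots,c_r)$ on these datasets are pairwise within total variation distance $\tau$.*

*Proof.* Partition the simplex of possible laws into finitely many sets of diameter at most $\tau$. This colors the $n$-subsets of $\mathbb N$. Ramsey's theorem gives $n+1$ integers whose $n$-subsets all have one color. Let $S'$ omit the largest, and let $S_a$ omit the one of rank $aw$. ∎

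#### 3.2.2 Proof of Theorem 11

We treat the two exponents separately.

**Lemma 15.** *Let $r=2^{J+3}$, with $J\ge1$ an integer, satisfy (1) and $r\le1/\epsilon_0$. Then $\epsilon=\Omega(\epsilon_0J^{3/2}/\sigma)$.*

*Proof.* Take the datasets of Claim 14. A function that is 1-Lipschitz for $d_r$ on finitely many partitions can be translated and extended to a 1-Lipschitz function on all collections, with values in $[0,r]$. So Claim 12(a) and Kantorovich–Rubinstein duality give a coupling of $\mathcal B(S_a)$ and $\mathcal B(S')$ with $\mathbb Ed_r\le4\epsilon/\epsilon_0$. Let $\beta_a(i)$ be the probability that cut $i$ is misaligned under this coupling. By Claim 13,
$$\sum_{a,i}\beta_a(i)\le4r\epsilon/\epsilon_0.\tag{2}$$

Consider the $Jr/2$ pairs $(b,s)$ with $r/4<b\le3r/4$ and $s\in\{4,8,\dots,r/4\}$ a power of two. Let $Y_{b,s}=c_{b+s}-2c_b+c_{b-s}$ and
$$v_{b,s}=\Big(1+\sqrt{\mathbb E_{S'}Y_{b,s}^2}\Big)\Big/s.$$

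*The second differences are small on average.* Extend the excess sizes $c_i-c_{i-1}-w\in[0,\sigma]$ periodically with period $r$. Let $A_s(b)$ be their average over $i\in(b,b+s]$, and let $E_s=\sum_{b\bmod r}A_s(b)^2\in[0,r\sigma^2]$. Then
$$E_s-E_{2s}=\tfrac14\sum_{b\bmod r}\big(A_s(b)-A_s(b-s)\big)^2.$$
For our pairs, $A_s(b)-A_s(b-s)=Y_{b,s}/s$. Telescoping gives $\sum Y_{b,s}^2/s^2\le4r\sigma^2$, and so $\sum v_{b,s}^2\le9r\sigma^2$. By convexity of $x^{-1/2}$,
$$\sum_{b,s}\frac1{v_{b,s}}\ge\frac{(Jr/2)^{3/2}}{3\sigma\sqrt r}.\tag{3}$$

*Small second differences force misalignment.* Let $b+s/4<a\le b+s/2$. If cuts $b-s$, $b$ and $b+s$ are all aligned, the move increases $Y_{b,s}$ by exactly one. For an integer variable $Y$, the total variation distance between $Y$ and $Y+1$ is at least $\max_y\Pr[Y=y]$. By Chebyshev's inequality, this maximum is at least $3/(16(1+\sqrt{\mathbb EY^2}))$. Therefore
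$$\beta_a(b-s)+\beta_a(b)+\beta_a(b+s)\ge\frac3{16sv_{b,s}}-\tau.$$

Sum over all pairs $(b,s)$ and the $s/4$ choices of $a$. In the three positions on the left, $|a-i|$ lies in $(5s/4,3s/2]$, $(s/4,s/2]$ and $[s/2,3s/4)$, respectively. In each position, $(a,i)$ thus determines $s$ and then $b$. So each $\beta_a(i)$ is counted at most three times. Combining with (2) and (3) and letting $\tau\to0$ proves the lemma. ∎

**Lemma 16.** *Let $q\ge q_0$, let $h$ be a positive multiple of 8, and suppose $r=qh$ satisfies (1). Put $\bar\epsilon=\epsilon+2\delta e^{\epsilon_0qr}$. Then*
$$c_0\ln^2q\le1+\frac{8\ln r}{\epsilon_0h}+\frac{8\sigma\bar\epsilon}{\epsilon_0}.$$

*Proof.* Let $T=h\sigma\le w/4$. Let $S^a$ be the result of an $(a,T)$-move on $S$, with the new records chosen by a fixed rule. Consider a game of $q$ rounds. In each round, an adversary requests some $a\in\{1,\dots,r\}$ and the dataset becomes $S^a$. The player then replaces the current partition $P$ by a valid partition $P'$ of $S^a$, paying $d_r(P,P')$.

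*Step 1: the player has a cheap deterministic strategy.* For any collection of bins $P$, define $V_0^S(P)=0$ and
$$U_t^S(P)=\min_{P'\text{ valid for }S}\big\{d_r(P,P')+V_{t-1}^S(P')\big\},\qquad V_t^S(P)=\max_{a}U_t^{S^a}(P).$$
Thus $V_t^S(P)$ is the value of the game with $t$ rounds left. For $t\le q$, these functions are 1-Lipschitz with values in $[0,qr]$. On valid partitions of $S$ we also have $U_t^S\le V_{t-1}^S$. Applying Claim 12(b) $T$ times,
$$\mathbb E_Se^{\epsilon_0V_t^S}\le\sum_a\mathbb E_Se^{\epsilon_0U_t^{S^a}}\le e^{\bar\epsilon T}\sum_a\mathbb E_{S^a}e^{\epsilon_0U_t^{S^a}}\le e^{\bar\epsilon T}\sum_a\mathbb E_{S^a}e^{\epsilon_0V_{t-1}^{S^a}}.$$
By induction, $\mathbb E_Se^{\epsilon_0V_q^S}\le(re^{\bar\epsilon T})^q$ for every $S$. Hence, from some valid initial partition, the player has a deterministic strategy whose total cost is always at most
$$\Gamma=q(\ln r+\bar\epsilon T)/\epsilon_0.$$

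*Step 2: the strategy positions a list.* For the current partition, put $Z_i=c_i-i(w-\sigma)$ for $0\le i\le r$. The increments of $Z$ lie in $[\sigma,2\sigma]$. For $0\le\ell\le q$, let
$$z_\ell=\min\{i:Z_i\ge\ell T\}.$$
Then $z_\ell\le\ell h\le r$ and $z_{\ell+1}-z_\ell\ge h/2$. The list item of rank $\ell$ is given *position* $z_\ell$. When a new item of rank $\ell$ arrives, we request $a=z_\ell-h/4$ and let the player respond.

Consider an old item with positions $z$ before and $z'$ after this round. If its rank is unchanged, then $z\le a-h/4$. If its rank increases, then $z\ge a+h/4$. At an aligned cut $i$ we have $Z'_i=Z_i+T\mathbf 1[i\ge a]$. In either case, every aligned $i\in[z-h/8,z+h/8)$ therefore satisfies
$$i\ge z\iff i\ge z'.$$
So this interval contains at least $\min\{|z-z'|,h/8\}$ misaligned cuts. The intervals of different items are disjoint. By Claim 13,
$$\sum_{\text{old items}}\min\{|z-z'|,h/8\}\le d_r(P,P').\tag{4}$$

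*Step 3: positions yield labels.* Give each item an *anchor*, initially equal to its position. Reset the anchor to the position whenever the two are at least $h/8$ apart. Label the item by $\lfloor8\cdot\text{anchor}/h\rfloor$.

Consecutive anchors increase by more than $h/4$, and all lie in $[h/2,qh]$. So the labels increase strictly and lie in $\{1,\dots,8q\}$. Between two settings of its anchor, an item contributes a total of at least $h/8$ to the left sides of (4). This deterministic online algorithm therefore pays at most $q+8\Gamma/h$. Proposition 5 completes the proof. ∎

*Proof of Theorem 11.* Claim 12 accounts for the constant term of $\kappa$. We may therefore assume that $R$ exceeds a large constant. Let $x=\epsilon_0R$.

If $\ln x<\ln^{3/4}R$, then $1/\epsilon_0\ge\sqrt R$ and $\ln^2(2+x)=O(\ln^{3/2}R)$. The theorem follows from Lemma 15, with $r$ the largest power of two not exceeding $\sqrt R/4$.

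Otherwise, $x$ is large and $\ln R\le\ln^{4/3}x$. Take $q=\lfloor x^{1/3}\rfloor$ and $h=8\lceil(\ln R)/\epsilon_0\rceil$. Then
$$\epsilon_0qr\le16x^{2/3}\ln R\le x/4.$$
In particular $r\le R/4$, so (1) holds. Since $\delta\le e^{-x}$, we also have $\delta e^{\epsilon_0qr}\le e^{-3x/4}\le1/R\le\epsilon_0$, and thus $\bar\epsilon\le5\epsilon$. Lemma 16 gives $c_0\ln^2q\le2+40\sigma\epsilon/\epsilon_0$. Hence $\epsilon=\Omega(\epsilon_0\ln^2x/\sigma)$. This suffices, because $\ln^2x\ge\ln^{3/2}R$. ∎

## 4 Applications

Table 1 specializes Theorem 1. Each entry is attained by the procedure of Fact 4 and is optimal among black-box schemes.

Table 1: The optimal factor $\epsilon^*/\epsilon_0$, with $\mu=\min\{n/w,w\}$ and parameters as in Theorem 1.

| Slack | Regime | Factor |
|---|---|---|
| $O(1)$ | $\delta>0$, $\mu\ge\ln(1/\delta)/\epsilon_0$ | $\Theta(\ln^{3/2}(2/\epsilon_0)+(\ln\ln(1/\delta))^2)$ |
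| $O(1)$ | $\delta=0$, $\epsilon_0=\Theta(1)$ | $\Theta(\ln^2(2+\mu))$ |
| $O(1)$ | $\epsilon_0\le1/\mu$ | $\Theta(\ln^{3/2}(2+\mu))$ |
| at least $\ln^2(2+\mu)$ | any, including $\delta=0$ | $\Theta(1)$ |

The same tools give our bounds on couplings.

*Proof of Theorem 3.* (a) Take $r=4K^2\sigma$, which satisfies (1). Claims 13 and 14 hold for every scheme. Take any coupling of $\mathcal B(S_1)$ and $\mathcal B(S')$, and let $\beta=\Pr[d>K]$.

Put $D_i=c'_i-c_i$. Then $D_0=0$, $|D_i-D_{i-1}|\le\sigma$, and $D_i=1$ at aligned cuts. If $d\le K$, then at most $K$ cuts are misaligned, and each has $D_i\ge-K\sigma$. In that event $\sum_{i\le r}D_i\ge r-K-K^2\sigma\ge r/2$. The sum is always at least $-r^2\sigma$, and by Claim 14 its mean is at most $\tau r^2\sigma$. Hence
$$(1-\beta)r/2-\beta r^2\sigma\le\tau r^2\sigma.$$
For small $\tau$, this gives $\beta\ge1/(4r\sigma)=1/(16K^2\sigma^2)$.

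(b) Use i.i.d. bin sizes, uniform on $\{w,\dots,2w-1\}$. For an insertion, share the sizes through the bin containing the new record. The remaining cuts form renewal processes started one record apart. Apply Lemma 8 with $W=w$ and $V=0$. Composing two such couplings handles a replacement. ∎

## A Missing Proofs — Privacy

*Proof of Lemma 7.* Write $p=p_\eta$, $\lambda=2+\eta$, $\tilde g(x)=g(b+hx)$ and $\Psi=\int\tilde gp$. The two integrals equal $-h^{-1}\int\tilde g\,p'$ and $-h^{-1}\int\tilde g\,(xp)'$. Both kernels integrate to zero and are bounded in absolute value by $p+|p'|$. We may thus replace $\tilde g$ by $\tilde g-\inf\tilde g$, which is at most $\min\{1,\eta\}\tilde g$. Since $\min\{1,\eta\}\lambda\le3\eta$, it suffices to show that $\int\tilde g|p'|=O(\lambda\Psi)$.

Where $1-x^2\ge1/8$, we have $|p'|\le16\lambda p$. Elsewhere $|p'|\le16\lambda6^{-\lambda}$, because the normalizing constant of $p$ is at least $(3/4)^\lambda$. As $\tilde g\le e^\eta\Psi$, both regions contribute $O(\lambda\Psi)$. The last assertion follows by integrating in $b$. ∎

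*Proof of Lemma 8.* *Step 1: a nearly independent skeleton.* Let $u(z)$ be the probability that the process started at $0$ visits $z$. At most four renewal points lie in $[z-4W,z-W]$, and each gap value has probability at most $1/W$. So $u(z)\le4/W$ for $z\ge1$. Any $4W$ consecutive positive integers contain a renewal point, so they include some $z$ with $u(z)\ge1/(4W)$.

Let $\Sigma_k$ be the sum of $k$ gaps. A sum of $k$ copies of $U$ is unimodal, with maximal probability $O(1/(W\sqrt k))$. Hence shifting $\Sigma_k$ by at most $8W$ changes its law by $O(1/\sqrt k)$ in total variation. For $z>4Wk$ we have $u(z)=\mathbb Eu(z-\Sigma_k)$. So $u$ varies by $O(1/(W\sqrt k))$ on any interval of length $8W$ beyond $4Wk$. For a large absolute constant $k$, it varies there by a factor of at most $4/3$.

Let $D=4W(k+3)$. For $t\ge1$, let $tD+Y_t$ be the first renewal point at or after $tD$, and let $Y_0$ be the starting point. This is a Markov chain on $\{0,\dots,4W\}$ with kernel
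$$K(x,y)=\sum_{z=D-4W}^{D-1}u(z-x)\Pr[U+V=D+y-z].$$
With $\underline K(y)=\min_xK(x,y)$, we have $\underline K(y)\le K(x,y)\le\frac43\underline K(y)$.

*Step 2: changing one skeleton point.* Choose $T$ so that $TD$ lies beyond the given interval. Let $\nu,\nu'$ be the laws of $(Y_1,\dots,Y_T)$ from the two starting points. Let $\Delta_t$ be the law of $Y_t$ from the second point minus its law from the first. Since $\Delta_{t-1}$ has total mass zero, $|\Delta_t(y)|\le\frac16\|\Delta_{t-1}\|_1\underline K(y)$. By induction, $|\Delta_t(y)|\le3^{-t}\underline K(y)$ for $t\ge1$.

Define signed measures $Q_{T+1}=0$ and
$$Q_t(y_1,\dots,y_T)=\nu(y_1,\dots,y_{t-1})\,\Delta_t(y_t)\prod_{s>t}K(y_{s-1},y_s).$$
Then $Q_1=\nu'-\nu$ and $|Q_t|\le3^{-t}\nu$. So, pointwise,
$$\sum_t(Q_t-Q_{t+1})=\nu'-\nu,\qquad\sum_t|Q_t-Q_{t+1}|\le\nu.$$

With all other coordinates fixed, $Q_t-Q_{t+1}$ sums to zero over $y_t$. Its negative part can therefore be transported to its positive part by changing only $y_t$. By the last inequality, $\nu$ has enough mass to perform these transports on disjoint portions of itself. Leave the remaining mass in place. This couples $\nu$ and $\nu'$ so that at most one coordinate differs.

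Given the skeleton, the pieces between consecutive skeleton points are independent, and the law of each depends only on its index and endpoints. Use identical pieces wherever the endpoints agree. At most three pieces differ, including the initial one, and each contains $O(k)=O(1)$ points. ∎

## B Missing Proofs — The Counterexample

Lemma 6 of [15] waits until one pair of cuts falls on the same record, and then gives the two runs the same bits. However, each cut is placed relative to a fixed grid of ranks. Shared bits put the later cuts at equal ranks, and those ranks hold different records. We now exploit this.

**The tester.** Part I of the tester uses a separate sample. We fix that sample with alternating labels, so that Part I passes with probability $1-o(1)$.

Part II sorts $s_p$ records labeled $+1$ and $s_q$ records labeled $-1$, where $s_p,s_q\sim\mathrm{Poi}(N/2)$. Let $w=N/m$. It sets $\pi_i=iw+B_i$ for $1\le i\le m$, with independent fair bits $B_i$, and $\pi_{m+1}=s_p+s_q+1$. At level $0$, bin $i$ holds the ranks strictly between $\pi_i$ and $\pi_{i+1}$. Each later level merges adjacent pairs of bins together with their separating record, until $\Theta(k)$ bins remain.

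At a level with $m_j$ bins, put $\lambda=N/(4m_j)$. A bin with $t$ records draws $\nu\sim\mathrm{Poi}(\lambda)$ and a uniform subset of $\nu'=\min\{\nu,t\}$ records. Let $E$ be the label sum of this subset. Put $Z=\sum(E^2-\nu')$ and $N'=\sum\nu$, summing over the bins. The level passes if both of the following hold, and the tester returns ALT if any level fails.

- A noisy version of $\max|E|$ is below a threshold that is at least $\sqrt{6(N'/m_j)\ln(800N')}$.
- A noisy version of $Z$ is below a positive threshold of order $\tilde O(\alpha^2N'^2/k)$.

For $\alpha=k^{-1/2}$ and fixed $\epsilon,\delta$, the parameters of [15] satisfy
$$m=\Theta(k^{1.4}),\quad N=\tilde\Theta(k^{1.5}),\quad w=\tilde\Theta(k^{0.1}),\quad w/4\le\lambda\le\tilde O(k^{0.5}).$$
With probability $1-o(1)$, every $\nu$ lies in $[0.9\lambda,1.1\lambda]$. The two Laplace noises then have scales $\tilde O(1)$ and $\tilde O(\sqrt\lambda)$, and the threshold for $Z$ is $\tilde O(k)$.

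*Proof of Theorem 2.* Fix any $s_p,s_q$ within $N^{3/5}$ of $N/2$. This event has probability $1-o(1)$.

*The inputs.* Choose integers $A_-=\sqrt w+O(1)$ and $A_+=2\sqrt w+O(1)$ with the parity of $w$. Let $v_A$ be a word of $w$ signs with sum $A$ that begins with $+$ and ends with $--$. Let $m'=2\lfloor m/4\rfloor$.

For $0\le i<m'$, label the *cell* of ranks $(iw,(i+1)w]$ by $(-1)^iv_A$. Use $A=A_+$ in the first $u$ pairs of cells and $A=A_-$ in the others, with $u$ chosen below. These labels sum to zero. Interleave the remaining labels evenly, so that any $t$ consecutive ones have sum $O(1+tN^{-2/5})$. This defines $S$. To obtain $S'$, move the largest record below all the others, keeping its label.

*Expectations.* Given the cuts, a bin with $t\ge2$ records and label sum $D$ contributes
$$\theta(D^2-t),\qquad\theta=\frac{\mathbb E[\nu'(\nu'-1)]}{t(t-1)}\in[0,1],$$
to $\mathbb EZ$. Smaller bins contribute zero. At level $j$, every nonempty bin but the last has $t=2^jw+O(1)$ and $\theta=1/16+o(1)$. These bins cover $(1-o(1))N$ records. The last nonempty bin contributes $O(N^{3/5})$ in absolute value, which is negligible below.

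Consider level $0$. For $1\le i<m'$, the ranks $iw-1$, $iw$ and $iw+1$ of $S$ all carry the label $(-1)^i$. In passing to $S'$, bin $i$ gains the record of old rank $\pi_i$ and loses the record of old rank $\pi_{i+1}-1$. So for $1\le i\le m'-2$ and every choice of the bits,
$$D_i(S)=(-1)^iA+O(1),\qquad D_i(S')=D_i(S)+2(-1)^i.$$
Each such bin increases its contribution by $\Omega(\sqrt w)$. The remaining bins change the total by $O(m)$. Hence, for every $u$,
$$\mathbb EZ(S')-\mathbb EZ(S)=\Omega(m\sqrt w)=\tilde\Omega(k^{1.45}).$$

Both expectations equal $(-1/32+o(1))N$ when $u=0$, and $(1/16+o(1))N$ when $u=m'/2$. Increasing $u$ by one changes them by $O(w)$. We can therefore choose $u$ so that their sum is $O(w)$. Then, at level $0$,
$$\mathbb EZ(S)\le-\tilde\Omega(k^{1.45}),\qquad\mathbb EZ(S')\ge\tilde\Omega(k^{1.45}).$$

At a level $j\ge1$, a bin within the cells consists of an even number of consecutive cells, up to $O(1)$ records. Their sums cancel unless the bin straddles the change of $A$. So all but $O(1)$ bins have $D=O(1)$, and $\mathbb EZ(S)=-\Omega(N)$.

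*Concentration.* Every bin has $|D|=O(\sqrt w+tN^{-2/5})$. Given the cuts and $\nu$, the mean of $E$ is therefore $O(\sqrt w+\nu N^{-2/5})$. By Hoeffding's inequality for sampling without replacement, $E$ deviates from this mean by $x$ with probability at most $2e^{-x^2/(2\nu)}$.

It follows that each summand of $Z$ has variance $O(\lambda^2)$. Summands of nonadjacent bins are independent, so $\operatorname{Var}Z=O(N\lambda)=\tilde O(k^2)$. There are $O(\log k)$ levels. By Chebyshev's inequality, with probability $1-o(1)$ the noisy $Z$ is within $k^{1.1}$ of $\mathbb EZ$ at all of them.

A union bound over the at most $2m$ bins also gives $|E|\le(2+o(1))\sqrt{\lambda\ln N}$ everywhere, with probability $1-o(1)$. The corresponding threshold is at least $\sqrt{5.4\lambda\ln N}$, so every test of $\max|E|$ passes.

Thus, with probability $1-o(1)$, the input $S$ passes every level, while $S'$ fails the test of $Z$ at level $0$. ∎
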